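# Pricing with an Uncertified Informed Price: The Cost of Auditing a Forecast under Resource Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An informed price is a price vector together with a forecast of the demand it generates. Ao, Jiang and Simchi-Levi (2025) use one in resource-constrained pricing when a bound on its error is supplied, and conclude that it should otherwise be discarded. We ask what this certificate is worth to a seller of $n$ products. Suppose own-price effects are unknown and cross-price effects are known. Among policies with worst-case regret $O(R)$, the best regret under an exact forecast is

$$\Theta\Big(n\log T+\frac{nT}{R}\log(2n)\Big),\qquad R\ge n\sqrt T .$$

The bound is tight, including both logarithms. The seller can therefore keep the minimax rate $n\sqrt T$ and pay only $\sqrt T\log(2n)$ for the missing certificate. For $n\ge\sqrt T$, one policy attains the optimal certified rate at every error level. When all cross-price effects are unknown and the whole demand function is forecast, the minimax rate is $n^{3/2}\sqrt T$ and the certificate is worth $\sqrt{nT}$, up to an additive $O(n\log T)$. The upper bounds hold for every resource network, without non-degeneracy.

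## 1 Introduction

A seller with limited resources often starts the season with a machine-learned demand forecast. She rarely has a guarantee of its accuracy, because the market may have moved since the data were collected.

Ao, Jiang and Simchi-Levi (2025), henceforth AJS, model the forecast as a price-demand pair $(p^0,d^0)$. Their policy uses a known error bound to decide whether to trust the pair. Without the bound, their Proposition 4.1 states that regret $O(T^\gamma)$ on one instance forces regret $\Omega(T^{1-\gamma})$ on another. They infer that an uncertified pair is best ignored.

That construction has a single product, and for a single product, checking a forecast is as hard as replacing it. With $n$ products the forecast consists of $n$ numbers, while the missing certificate is still one number. *How much regret must the seller pay to certify the informed price herself?* We determine this cost. Auditing the whole catalog costs about as much as learning $\log(2n)$ of its products.

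### 1.1 Preliminaries

There are $n$ products, $m$ resources and $T\ge2$ periods. The consumption matrix is $A\in\mathbb R_+^{m\times n}$ and the initial capacity is $Tb$. In period $t$ the seller posts $p^t\in\mathcal P=[L,U]^n$ and observes

$$d^t=f(p^t)+\xi^t,\qquad f(p)=\alpha+Bp .$$

The noise vectors are i.i.d. with $\mathbb E\exp(z^\top\xi^t)\le\exp(\sigma^2\|z\|^2/2)$ for all $z$. Their coordinates may be dependent.

As in AJS, the seller may reject demand. She chooses sales $s_i^t\in[\min\{d_i^t,0\},d_i^t]$ subject to $A\sum_{u\le t}s^u\le Tb$. Negative demand, if the noise permits it, counts as a return. Policies may randomize. The fluid benchmark and the regret are

$$r^\star=\max\{p^\top f(p):p\in\mathcal P,\ Af(p)\le b\},\qquad \mathsf{Regret}=Tr^\star-\mathbb E\sum_{t=1}^T(p^t)^\top s^t .$$

Let $p^\star$ be the fluid optimal price and $q^\star=f(p^\star)$.

**Assumption 1.1.** For a known $\delta\in(0,1)$ with $0\le L<U\le1/\delta$:

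1. $B$ lies in the set $\mathcal B$ of matrices satisfying $\delta+\max\{\sum_{j\ne i}|B_{ij}|,\sum_{j\ne i}|B_{ji}|\}\le-B_{ii}\le1/\delta$ for all $i$.
2. $0\le f_i(p)\le1/\delta$ for all $i$ and $p\in\mathcal P$.
3. $p^\star$ exists and lies in a known closed box $\mathcal P^\circ\subseteq[L+\delta,U-\delta]^n$.

Diagonal dominance and the price margin go beyond the negative definiteness assumed by AJS. They let us keep all constants independent of $n$. Binding resource constraints may be linearly dependent or have zero multipliers.

### 1.2 Main Results and Contributions

Let $\varepsilon$ be the actual forecast error, which the seller does not know. The last column below is the extra regret, beyond the certified rate, of a seller who insists on the minimax worst case.

| Setting | No forecast | Certified forecast | Cost of no certificate |
|---|---|---|---|
| One informed price, known cross effects | $n\sqrt T$ | $\min\{\varepsilon^2T,n\sqrt T\}+n\log T$ | $\sqrt T\log(2n)$ |
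| Full forecast, unknown cross effects, $n\le T$ | $n^{3/2}\sqrt T$ | $\min\{\varepsilon^2T,n^{3/2}\sqrt T\}$ | $\sqrt{nT}$ |

The first row is tight up to constants. The second is tight up to constants and an additive $O(n\log T)$.

**Audit-then-select pricing.** Our policy tests each product against its own random tolerance. Most products are checked briefly and a few closely. This gives the whole trade-off between worst-case regret and regret under a good forecast (Theorem 3.3). Resource constraints are handled by a controller that needs no slope estimate (Theorem 2.1).

**The logarithm is necessary.** A harmful error may sit in one product, in all of them, or in any number between. We prove that even a fully adaptive policy must pay separately for each of these $\log(2n)$ scales (Theorem 3.4). For $n=1$ this recovers the trade-off stated by AJS.

**Unknown cross-price effects.** With an unknown matrix $B\in\mathcal B$, auditing is cheaper than learning by a factor $n$, with no logarithm (Theorems 4.1 and 4.2).

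### 1.3 Other Related Literature

**Pricing with prior data.** Keskin and Zeevi (2014) study an exact incumbent price. We borrow their anchored slope estimation and their use of the van Trees inequality. Bu et al. (2020) treat unbiased offline data. For data of unknown bias, Zhang et al. (2025) obtain regret $\tilde O(T^a)$ under small bias, $a<1/2$, at the price of $\tilde O(T^{1-a})$ in the worst case. Ao et al. (2026, Proposition 3) show that, with unknown cross effects, even an exact informed price can leave regret of order $\sqrt T$. This is why we pair a single informed price with known cross effects, and use a richer forecast otherwise.

**Bandits with hints.** Lattimore (2015) and Cheung and Lyu (2024) prove limits on the use of unreliable advice with finitely many arms. The closest precedent for our positive results is Cutkosky et al. (2022). For linear bandits on the $d$-dimensional ball, they combine regret $\tilde O(\sqrt T)$ against a hinted action with $\tilde O(d\sqrt T)$ overall, and find the trade-off up to logarithms. The random-direction test in Section 4 is their idea. In Section 3 each product carries its own noise, so a random direction cannot pool the errors without also pooling the noise. A different test and a different lower bound are needed.

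**Adaptive testing.** Our tolerances are a randomized form of Levin's work-investment strategy (see Goldreich, 2017). Castro (2014) proves adaptive detection lower bounds at a given sparsity. Jamieson et al. (2016) adapt to unknown rarity and strength, up to logarithms, in the most biased coin problem.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. The symbols $\lesssim,\gtrsim$ and the constants $c,K>0$ depend only on $\delta$ and $\sigma$.

## 2 Algorithm and Regret with a Working Model

We first separate inventory control from estimation. Let

$$\mathcal Q=\{q\in[\delta^2,1/\delta]^n:Aq\le b\}.$$

This set contains $q^\star$, because raising $p_i^\star$ by $\delta$ lowers $f_i$ by at least $\delta^2$ and leaves it nonnegative.

A *working model* is an affine map $\hat f$ with slope $\hat B\in\mathcal B$. Its plan, price and markup are

$$\hat q=\arg\max_{q\in\mathcal Q}q^\top\hat f^{-1}(q),\qquad \hat p=\hat f^{-1}(\hat q),\qquad \hat\gamma=-\hat B^{-\top}\hat q .$$

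We measure its error by

$$\operatorname{err}(\hat f)^2=\|\hat f(\hat p)-f(\hat p)\|^2+\|(\hat B-B)^\top\hat\gamma\|^2 .$$

**Algorithm 1 (Quota tracking).** Set $\eta=\delta^2/2$, $\kappa=2/\delta$ and $X^0=0$. In period $t$:

1. Receive a working model $\hat f^t$. Let $q^t$ be its plan, and $\bar p^t$ the projection of its price onto $\mathcal P^\circ$.
2. Let $y^t$ be $X^{t-1}/(T-t+1)$, clipped coordinatewise to $[-\eta,\eta]$.
3. Post $p^t=\bar p^t+\kappa y^t\mathbf 1\{t>T/2\}+o^t$, where the experiment $o^t$ keeps $p^t$ in $\mathcal P$.
4. With quota $Q_i^t=\sum_{u\le t}q_i^u+2\eta(T-t)$, sell $s_i^t=\min\{d_i^t,\ Q_i^t-\sum_{u<t}s_i^u\}$.
5. Set $X^t=X^{t-1}+d^t-q^t$.

Since $\kappa\eta=\delta$, the choice $o_i^t=0$ is always allowed.

**Theorem 2.1.** If $\hat f^t$ and $o^t$ are chosen before $\xi^t$ is drawn, Algorithm 1 is feasible and

$$\mathsf{Regret}\lesssim n\log T+\sum_{t=1}^T\mathbb E\big[\operatorname{err}(\hat f^t)^2+\|o^t\|^2\big].$$

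Spreading excess demand over the remaining periods follows Jasin (2014). Here each oversold product simply raises its own price, which is stable for every $B\in\mathcal B$. The proof is in Appendix A.

## 3 Algorithm and Regret with an Uncertified Informed Price

**Assumption 3.1.** $B=G-\operatorname{diag}(\beta)$, where the off-diagonal part $G$ is known and $\alpha,\beta$ are unknown. The seller holds a pair $(p^0,d^0)\in\mathcal P\times[0,1/\delta]^n$, with $p_i\ge p_i^0+2\delta$ for all $i$ and all $p\in\mathcal P^\circ$.

As in AJS, the informed price is thus a promotional price. Put $e=d^0-f(p^0)$ and $\varepsilon=\|e\|$.

Our building block is $\mathsf{Test}(\mu,\varsigma)$. It reads observations $z_1,z_2,\dots$ and stops at the first $k\ge8\varsigma^2/\mu^2$ at which their average has absolute value at most $2\mu$. Stopping means that the forecast is accepted.

**Lemma 3.2.** Let the $z_l$ be i.i.d. with mean $x$ and sub-Gaussian variance proxy $\varsigma^2$. If $|x|\le\mu$, then $\mathbb Ek\le1+12\varsigma^2/\mu^2$. If $|x|\ge4\mu$, then $\mathbb P(k<\infty)\le\exp(-x^2/\mu^2)$.

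**Algorithm 2 (Audit-then-select).** The input is a worst-case target $R\ge n\sqrt T$. Set $\tau=R/T$, $M=\min\{n\sqrt T,T\}$, and the anchor $a=d^0$.

1. *Tolerances.* Draw independent uniform $V_i\in(0,1)$ and set $\mu_i^2=\tau\max\{V_i,1/n\}$. Products with $\mu_i>1/\delta$ are cleared at once.
2. *Audit.* From period 1 on, *probe* every uncleared product by posting $p_i^0$. Feed the observation
$$d_i^0+(G(p^t-p^0))_i-d_i^t=e_i-\xi_i^t$$
to its own $\mathsf{Test}(\mu_i,\sigma)$. Clear the product when that test stops.
3. *Alarm.* If the total number of probes exceeds $M$ at the end of a period, end the audit. Probe all products for $\lceil\sqrt T\rceil$ periods, or until the horizon ends. Replace $a$ by the average demand in these periods, clipped to $[0,1/\delta]^n$.
4. *Pricing.* Throughout, run Algorithm 1 with $o_i^t=0$ for unprobed products and $\hat f^t(p)=a+(G-\operatorname{diag}\hat\beta^t)(p-p^0)$. Here $\hat\beta_i^t$ is the average of
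$$\frac{a_i+(G(p^u-p^0))_i-d_i^u}{p_i^u-p_i^0}$$
over the periods $u<t$ in which $i$ was not probed, using the current anchor. Clip it to the interval allowed by $\mathcal B$. If there are no such periods, use any point of that interval.

**Theorem 3.3.** Under Assumptions 1.1 and 3.1, for every $R\ge n\sqrt T$, Algorithm 2 satisfies

$$\mathsf{Regret}\lesssim\min\{\varepsilon^2T,R\}+n\log T+\frac{nT}{R}\log(2n).$$

The right side is always $O(R)$. We outline the argument, which is completed in Appendix B.

**Step I:** An accurate product needs about $\mu_i^{-2}$ probes, and $\mathbb E\mu_i^{-2}=(1+\log n)/\tau$.

**Step II:** Product $i$ exceeds its tolerance with probability about $e_i^2/\tau$. These probabilities sum to about $\varepsilon^2/\tau$, however the error is spread.

**Step III:** A product well beyond its tolerance is unlikely ever to be cleared, so it exhausts the budget $M$. Larger errors produce more such products and an earlier alarm.

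**Theorem 3.4.** For all $n,T$ there are known data satisfying Assumptions 1.1 and 3.1, with $\delta=1/8$, $G=0$ and standard Gaussian noise, such that:

(a) For every $\varepsilon_0\ge0$, every policy, even one that knows $\varepsilon_0$, has $\mathsf{Regret}\gtrsim\min\{\varepsilon_0^2T,n\sqrt T\}+n\log T$ on some instance with $\varepsilon\le\varepsilon_0$.

(b) Every policy whose regret is at most $R$ on all instances has, on some instance with $\varepsilon=0$,

$$\mathsf{Regret}\gtrsim n\log T+\frac{nT}{R}\log(2n).$$

The proof is in Appendix D. By considering $n\le T$ and $n>T$ separately, we have

$$\min\{n,\sqrt T\}\log(2n)\lesssim n\log T. \tag{1}$$

Hence for $n\ge\sqrt T$, Algorithm 2 with $R=n\sqrt T$ matches the certified lower bound (a) at every $\varepsilon_0$ simultaneously.

## 4 Algorithm and Regret with Unknown Cross-price Effects

Now let all of $(\alpha,B)$ be unknown, and let $n\le T$. The seller holds a forecast $f^0$ with slope $B^0$, which itself satisfies Assumption 1.1. Specifying $f^0$ amounts to specifying $n+1$ affinely independent informed prices.

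In this section $q^0,p^0,\gamma^0$ denote the plan, price and markup of $f^0$. In particular $p^0\in\mathcal P^\circ$. The error is $\varepsilon=\operatorname{err}(f^0)$, that is,

$$\varepsilon^2=\|e'\|^2+\|e''\|^2,\qquad e'=q^0-f(p^0),\qquad e''=(B^0-B)^\top\gamma^0 .$$

Thus the slope matrix need only be audited against the markup vector.

**Algorithm 3 (Audit along the markup).** The input is $R\ge n^{3/2}\sqrt T$. Set $\tau=R/T$. Let $n'$ be the least power of two above $n$, and $N$ the least multiple of $n'$ with $N\ge\sqrt{nT}$. Run Algorithm 1 with working model $f^0$ and $o^t=0$, except as follows when $12N\le T$.

1. Post $p^0$ for $N$ periods. This step fails if the average demand is farther than $2\sqrt\tau$ from $q^0$.
2. Do the following twice, independently. Draw $x$ uniformly from $[-1,1]^n$. A probe posts $p^0+\delta x$ and then $p^0-\delta x$, and observes $d^+$ and $d^-$. Feed $(\gamma^0)^\top\big(B^0x-(d^+-d^-)/(2\delta)\big)$ to $\mathsf{Test}(\sqrt\tau,\sigma\sqrt n/\delta^3)$. Probe until the test stops, and declare failure if it has not stopped after $N$ probes.
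3. If anything failed, relearn. Take $n$ non-constant columns of the Sylvester–Hadamard matrix of order $n'$, and cycle through the rows to obtain $x^1,\dots,x^N\in\{\pm1\}^n$. Post the prices $p^0+\delta x^u$ and observe $d^u$. Let $a$ be the average demand clipped to $[0,1/\delta]^n$, and $\hat B$ a point of $\mathcal B$ nearest to $\tilde B=(\delta N)^{-1}\sum_ud^u(x^u)^\top$. From then on use the model $a+\hat B(p-p^0)$.

**Theorem 4.1.** Algorithm 3 satisfies

$$\mathsf{Regret}\lesssim\min\{\varepsilon^2T,R\}+n\log T+\frac{n^2T}{R}.$$

**Theorem 4.2.** For all $n\le T$ there are known data, with $\delta=1/8$ and standard Gaussian noise, such that:

(a) Every policy, even one that knows $\varepsilon_0$, has $\mathsf{Regret}\gtrsim\min\{\varepsilon_0^2T,n^{3/2}\sqrt T\}$ on some instance with $\varepsilon\le\varepsilon_0$.

(b) Every policy whose regret is at most $R\le cnT$ on all instances has $\mathsf{Regret}\gtrsim n^2T/R$ when $f=f^0$.

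The proofs are in Appendices C and D.

## 5 Conclusions

An informed price remains useful without an error bound. The seller can audit it for a fraction $\log(2n)/n$ of the cost of learning demand, and no policy with the minimax worst case does better, apart from the $n\log T$ that she pays in any case. With unknown cross effects the fraction is $1/n$.

Our lower bounds already hold with slack resources. We leave open whether particular binding networks make the audit cheaper, and whether the price margin in Assumption 1.1 can be removed.

## A Proof of Theorem 2.1

Every $B\in\mathcal B$ satisfies $\|B\|\le2/\delta$ and, by Gershgorin's theorem, $z^\top Bz\le-\delta\|z\|^2$. Hence $\|B^{-1}\|\le1/\delta$ and $z^\top B^{-1}z\le-c\|z\|^2$. Looking at a largest coordinate of $z$ gives $\|Bz\|_\infty\ge\delta\|z\|_\infty$, and likewise for $B^\top$. Thus

$$\|B^{-1}\|_\infty\le1/\delta,\qquad\|B^{-\top}\|_\infty\le1/\delta. \tag{2}$$

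Write $r(q)=q^\top f^{-1}(q)$. This is a strongly concave quadratic with $\nabla r(q)=f^{-1}(q)+B^{-\top}q$. By (2), $g=\nabla r(q^\star)$ has $\|g\|_\infty\lesssim1$. Since $p^\star$ is interior, $q^\star$ maximizes $r$ over all of $\{Aq\le b\}$. So for $q\in\mathcal Q$,

$$r^\star-r(q)\ge g^\top(q^\star-q)+c\|q-q^\star\|^2,\qquad g^\top(q^\star-q)\ge0. \tag{3}$$

**Planning error.** For a working model with revenue function $\hat r$, direct calculation gives

$$\nabla r(\hat q)-\nabla\hat r(\hat q)=B^{-1}\big(\hat f(\hat p)-f(\hat p)\big)-B^{-\top}(\hat B-B)^\top\hat\gamma .$$

Optimality of $\hat q$ gives $\nabla\hat r(\hat q)^\top(q^\star-\hat q)\le0$. By strong concavity,

$$r^\star-r(\hat q)\le K\operatorname{err}(\hat f)\|q^\star-\hat q\|-c\|q^\star-\hat q\|^2\lesssim\operatorname{err}(\hat f)^2 .$$

Also $B(\hat p-p^\star)=f(\hat p)-\hat f(\hat p)+\hat q-q^\star$, and projecting onto $\mathcal P^\circ$ does not increase the distance to $p^\star$. With (3) we obtain

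$$g^\top(q^\star-q^t)+\|q^t-q^\star\|^2+\|\bar p^t-p^\star\|^2\lesssim\operatorname{err}(\hat f^t)^2. \tag{4}$$

Let $\Gamma$ be the right side of the theorem, and put $\Delta^t=f(\bar p^t+o^t)-q^t$. By (4), $\sum_t\mathbb E\|\Delta^t\|^2\lesssim\Gamma$.

**Tracking error.** Define

$$\Phi_w(x)=\max_{\|y\|_\infty\le\eta}\{x^\top y-w\|y\|^2/2\},\qquad\Psi_t=\Phi_{T-t+1}(X^t)\ge0 .$$

For $t\le T/2$ we have $X^t=\sum_{u\le t}(\Delta^u+\xi^u)$, so $\mathbb E\|X^t\|^2\lesssim T\Gamma$. Since $\Phi_w(x)\le\|x\|^2/(2w)$, it follows that

$$\mathbb E\Psi_{\lfloor T/2\rfloor}+\sum_{t\le T/2}\mathbb E\|y^t\|^2\lesssim\Gamma .$$

Now let $t>T/2$ and $w=T-t+1$. The gradient of $\Phi_w$ is $1/w$-Lipschitz and equals $y^t$ at $X^{t-1}$. Substituting $y^t$ in the definition of $\Phi_{w+1}$ gives $\Phi_w(X^{t-1})\le\Psi_{t-1}+\|y^t\|^2/2$. Hence

$$\Psi_t\le\Psi_{t-1}+\tfrac12\|y^t\|^2+(y^t)^\top(d^t-q^t)+\frac{\|d^t-q^t\|^2}{2w}.$$

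Here $d^t-q^t=\Delta^t+\kappa By^t+\xi^t$ and $\kappa(y^t)^\top By^t\le-2\|y^t\|^2$. Therefore

$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}-\mathbb E\|y^t\|^2+\tfrac12\mathbb E\|\Delta^t\|^2+Kn/w .$$

Summing, and using $\Psi_T\ge\eta\|X^T\|_1-n\eta^2/2$, gives

$$\mathbb E\|X^T\|_1+\sum_{t=1}^T\mathbb E\|y^t\|^2\lesssim\Gamma. \tag{5}$$

**Rejected demand.** Since $q_i^t\ge2\eta$, the quotas are nondecreasing. The unused quota is thus always nonnegative, and $A\sum_{u\le t}s^u\le AQ^T=\sum_uAq^u\le Tb$. This proves feasibility.

For any $t$, with $w=T-t+1$, we have

$$d_i^t-s_i^t\le\min\big\{|d_i^t|,\ (X_i^t-2\eta(w-1))_+\big\}.$$

If $|y_i^t|<\eta$, then $X_i^{t-1}<\eta w$, and the right side is at most $(d_i^t-\eta w)_+\le(d_i^t)^2/(4\eta w)$. If $|y_i^t|=\eta$, its conditional mean is $O(1)=O((y_i^t)^2)$. By (5), the expected total rejected demand is $O(\Gamma)$.

**Wrap-up.** Prices are bounded, so expanding $r$ at $q^\star$ gives

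$$\mathsf{Regret}\le K\Gamma+\sum_t\mathbb E\big[g^\top(q^\star-f(p^t))+K\|p^t-p^\star\|^2\big].$$

The linear terms sum to $\sum_t\mathbb E\,g^\top(q^\star-q^t)-g^\top\mathbb EX^T$. By (4) and (5), both these and the quadratic terms are $O(\Gamma)$. ∎

## B Proof of Theorem 3.3

**Reduction to the audit.** Let $a^t$ be the anchor in period $t$, and $H$ the total number of probes. By (2), $\hat p-p^0=\hat B^{-1}(\hat q-a^t)$ and $\hat\gamma$ have bounded coordinates. Hence

$$\operatorname{err}(\hat f^t)^2\lesssim\|a^t-f(p^0)\|^2+\|\hat\beta^t-\beta\|^2,\qquad\sum_t\|o^t\|^2\lesssim H .$$

When product $i$ is not probed, $p_i^u-p_i^0\ge\delta$. Let $Y_{i,j}$ be the sum of $\xi_i^u/(p_i^u-p_i^0)$ over the first $j$ such periods, or over all of them if there are fewer. This is a martingale transform, so $\mathbb EY_{i,j}^2\lesssim j$. If $t$ is the $(j+1)$-th such period and $j\ge1$, then

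$$|\hat\beta_i^t-\beta_i|\le|a_i^t-f_i(p^0)|/\delta+|Y_{i,j}|/j .$$

In the first such period, and in probed periods, the error is $O(1)$. Theorem 2.1 gives

$$\mathsf{Regret}\lesssim n\log T+\mathbb EH+\sum_t\mathbb E\|a^t-f(p^0)\|^2 .$$

Extend the noise sequence beyond $T$. Let $k_i\le\infty$ be the length of test $i$ if it is never interrupted, with $k_i=0$ for products cleared at once. Put $k=\sum_ik_i$. Let $\nu$ be the period of the alarm, or $T$ if there is none.

The audit uses at most $\min\{k,M\}+n$ probes. An alarm requires $k>M$, so it has probability at most $\mathbb E\min\{k,M\}/M$. It costs $O(n\sqrt T)$ further probes, and the new anchor has conditional mean squared error $O(n/\sqrt T)$. Since $\varepsilon^2\lesssim n$ and $M\le n\sqrt T$,

$$\mathsf{Regret}\lesssim n\log T+\frac{n\sqrt T}{M}\,\mathbb E\min\{k,M\}+\varepsilon^2\,\mathbb E\nu. \tag{6}$$

**Cost of the audit.** Some product has $|e_i|>\mu_i$ with probability at most $\sum_i\mathbb P(\tau V_i<e_i^2)\le\varepsilon^2/\tau$. By Lemma 3.2 and $n/\tau\le\sqrt T$,

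$$\mathbb E\big[k_i\mathbf 1\{|e_i|\le\mu_i\}\big]\lesssim\mathbb E\big[\mu_i^{-2}\mathbf 1\{\mu_i\le1/\delta\}\big]\le\frac{1+\log_+\min\{n,n/(\delta^2\tau)\}}{\tau}\lesssim\frac\Lambda\tau,$$

where $\Lambda=\log(2\min\{n,T\})$. So the middle term of (6) is at most a constant times

$$\frac{n\sqrt T}{M}\cdot\frac{n\Lambda}{\tau}+n\sqrt T\min\{1,\varepsilon^2/\tau\}.$$

The second summand is at most $\min\{R,\varepsilon^2T\}$. If $M=n\sqrt T$, the first is at most $(nT/R)\log(2n)$. If $M=T$, it is at most $n\Lambda\lesssim n\log T$.

**Cost of trusting.** Let $N_\infty=|\{i:k_i=\infty\}|$ and $\bar\tau=\max\{\tau,\delta^{-2}\}$. The next lemma is proved in Appendix E.

**Lemma B.1.** $\varepsilon^2\,\mathbb P(N_\infty=0)\lesssim\tau$ and $\varepsilon^2\,\mathbb E[1/(1+N_\infty)]\lesssim\bar\tau$.

Every audit period uses at least $N_\infty$ probes. So $\nu\le1+M/N_\infty$ whenever $N_\infty\ge1$, and

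$$\varepsilon^2\,\mathbb E\nu\le\varepsilon^2\Big(1+T\,\mathbb P(N_\infty=0)+2M\,\mathbb E\frac1{1+N_\infty}\Big)\lesssim n+\tau T+M\bar\tau\lesssim R .$$

The last step uses $M\le T$ and $M\le n\sqrt T\le R$.

**Wrap-up.** We also have $\varepsilon^2\mathbb E\nu\le\varepsilon^2T$. Substituting these bounds in (6) proves the theorem. ∎

## C Proof of Theorem 4.1

We have $\varepsilon^2\lesssim n$ and $\sqrt{nT}\le N\le3\sqrt{nT}$, so $nN\le3R$. If $12N>T$, then $\varepsilon^2T\lesssim nN\lesssim R$, and Theorem 2.1 finishes the proof.

Otherwise all experiments end by period $6N\le T/2$, before feedback begins. We bound the terms of Theorem 2.1. Using $f^0$ during the experiments contributes at most $6N\varepsilon^2\lesssim\min\{\varepsilon^2T,R\}$.

**Relearning.** The design satisfies $\sum_ux^u=0$ and $\sum_ux^u(x^u)^\top=NI$. Hence $\mathbb E\|a-f(p^0)\|^2\lesssim n/N$. For unit vectors $z,z'$, the variable $z^\top(\tilde B-B)z'$ is sub-Gaussian with proxy $\sigma^2/(\delta^2N)$. A union bound over two $1/4$-nets of size at most $9^n$ gives

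$$\mathbb E\|\hat B-B\|^2\le4\,\mathbb E\|\tilde B-B\|^2\lesssim n/N .$$

By (2), $\|\hat p-p^0\|+\|\hat\gamma\|\lesssim\sqrt n$, so the new model has $\mathbb E\operatorname{err}^2\lesssim n^2/N$. Given a failure, Step 3 and the later periods therefore contribute $O(nN+n^2T/N)=O(nN)$.

**Cost of the audit.** Step 1 fails only if $\|e'\|$ or the norm of the average noise exceeds $\sqrt\tau$. This has probability at most $\min\{1,\varepsilon^2/\tau\}+\sigma^2n/(N\tau)$.

In Step 2, given $x$, the observations have mean $x^\top e''$ and proxy at most $\sigma^2n/\delta^6$. Let $k$ be the uninterrupted length of one test. Lemma 3.2 and Chebyshev's inequality for $x^\top e''$ give

$$N\,\mathbb P(k>N)\le\mathbb E\min\{k,N\}\lesssim1+n/\tau+N\min\{1,\varepsilon^2/\tau\}.$$

A probe costs $O(n)$ and a failure costs $O(nN)$. The total is $O(n+n^2/\tau+\min\{R,\varepsilon^2T\})$.

**Cost of trusting.** Keeping $f^0$ contributes at most $\varepsilon^2T\,\mathbb P(\text{no failure})$. It suffices to show that this probability is $O(\tau/\varepsilon^2)$ when $\varepsilon^2\ge32\tau$.

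*Case (I): $\|e'\|^2\ge\varepsilon^2/2$.* Passing Step 1 requires the average noise to have norm at least $\|e'\|/2$. This has probability $O(n/(N\varepsilon^2))$, and $n/N\le\tau$.

*Case (II): $\|e''\|^2\ge\varepsilon^2/2$.* By Lemma 3.2, given $x$, a test stops with probability at most $\exp(16-(x^\top e'')^2/\tau)$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ (Ball, 1986), so $x^\top e''$ has density at most $1/\|e''\|$. One test therefore stops with probability $O(\sqrt\tau/\varepsilon)$. The second uses fresh randomness, so both stop with probability $O(\tau/\varepsilon^2)$. ∎

## D Proofs of Theorems 3.4 and 4.2

Take $\mathcal P=[\frac12,\frac32]^n$, $\mathcal P^\circ=[\frac34,\frac{11}8]^n$, $\xi^t\sim\mathcal N(0,I)$, any $A$, and $b\ge2A\mathbf 1$. Write $x=p-\mathbf 1$. For $\|v\|_\infty\le1/20$ define

$$f_v(p)=\mathbf 1-x+D_vx .$$

- For Theorem 3.4, let $D_v=\operatorname{diag}(v)$ and $\psi=1$. The informed price is $(\frac12\mathbf 1,\frac32\mathbf 1)$, so $\varepsilon=\|v\|/2$.
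- For Theorem 4.2, let $D_v=\mathbf 1v^\top/n$ and $\psi=n$. The forecast is $f_0$, so $\varepsilon=\|v\|$.

In both cases the revenue is $n-\|x\|^2+v^\top x+x^\top D_vx$. Its maximizer solves $2x_v^\star=v+(D_v+D_v^\top)x_v^\star$, so $\|x_v^\star-v/2\|_\infty\le\|v\|_\infty/38$. Assumption 1.1 holds with $\delta=1/8$.

We only use $v\in\{0,\pm\mu\}^n$. Wherever $v_i\ne0$, the coordinate $x_{v,i}^\star$ then has the sign of $v_i$ and magnitude in $[\mu/3,\mu]$. Since sales never exceed demand,

$$\mathsf{Regret}_v\ge\tfrac12\,\mathbb E_v\sum_t\|x^t-x_v^\star\|^2. \tag{7}$$

Let $P_v$ be the law of the history, including the policy's randomization, and put $J_i=\sum_t(x_i^t)^2$. The chain rule gives

$$\mathrm{KL}(P_v\|P_{v'})=\tfrac12\,\mathbb E_v\sum_t\|(D_v-D_{v'})x^t\|^2. \tag{8}$$

**Parts (a).** Let $\mu^2=\min\{\varepsilon_0^2/n,\sqrt{\psi/T},1/400\}$ and $v\in\{\pm\mu\}^n$. Put $\ell_i(v)=\mathbb E_v\sum_t(x_i^t-x_{v,i}^\star)^2$, and let $v'$ be $v$ with coordinate $i$ flipped.

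If $\ell_i(v)\le T\mu^2$, then $\mathbb E_vJ_i\le4T\mu^2$, and (8) is at most $8T\mu^4/\psi\le8$. Under either instance, if $\sum_tx_i^t$ is zero or has the wrong sign, the loss in coordinate $i$ is at least $T\mu^2/9$. The Bretagnolle–Huber inequality then gives $\ell_i(v)+\ell_i(v')\gtrsim T\mu^2$. The same bound is trivial if $\ell_i(v)>T\mu^2$.

Averaging over $v$ and summing over $i$ gives regret $\gtrsim nT\mu^2$ on some instance. This proves Theorem 4.2(a) and the first term of Theorem 3.4(a).

For the term $n\log T$, use the instances $f_i(p)=\frac32-\beta_i(p_i-\frac12)$ with $\beta_i\in[0.95,1.05]$. They have $\varepsilon=0$, satisfy the analogue of (7), and have $p_i^\star=\frac14+\frac3{4\beta_i}$.

Give the $\beta_i$ independent copies of a fixed smooth prior that vanishes at the endpoints and has finite Fisher information $I_0$. The first $t-1$ periods carry Fisher information at most $t-1$ about $\beta_i$. The van Trees inequality (Gill and Levit, 1995) yields

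$$\mathbb E(p_i^t-p_i^\star)^2\ge\frac{(\mathbb E\,dp_i^\star/d\beta_i)^2}{I_0+t-1}\ge\frac1{4(I_0+t-1)}.$$

Summing over $i$ and $t$ gives the term $n\log T$ in both parts of Theorem 3.4.

**A robust policy must run a test.** Suppose the regret is at most $R$ on all instances. Put $\theta=8000R/T$ and $\mathcal E=\{\sum_iJ_i\ge200R\}$. If $\|v\|^2\ge\theta/2$, then outside $\mathcal E$,

$$\sum_t\|x^t-x_v^\star\|^2\ge\tfrac T2\|x_v^\star\|^2-200R\ge\frac{T\theta}{36}-200R\ge4R .$$

By (7) and Markov's inequality,

$$P_0(\mathcal E)\le\tfrac1{100},\qquad P_v(\mathcal E)\ge\tfrac12\quad\text{whenever }\|v\|^2\ge\theta/2. \tag{9}$$

**Theorem 4.2(b).** Take $\mu^2=\theta/n$, which is at most $1/400$ when $R\le cnT$. By (9) and Pinsker's inequality, $\mathrm{KL}(P_0\|P_v)\gtrsim1$ for all $v\in\{\pm\mu\}^n$. By (8) and (7), the average of these divergences is

$$\frac{\mu^2}{2n}\,\mathbb E_0\sum_iJ_i\le\frac{\theta}{n^2}\,\mathsf{Regret}_0 .$$

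Hence $\mathsf{Regret}_0\gtrsim n^2T/R$.

**Theorem 3.4(b).** Part (a) forces $R\gtrsim n\sqrt T$. If $\theta>1/800$, then $nT/R\lesssim\min\{n,\sqrt T\}$, and the claim follows from (1) and the $n\log T$ bound. So assume $\theta\le1/800$.

For $j=1,\dots,\lfloor\log_2(2n)\rfloor$, put $\rho_j=2^{-j}$ and $\mu_j^2=\theta/(n\rho_j)$. Then $n\rho_j\ge1/2$ and $\mu_j\le1/20$. Draw the $v_i$ independently, equal to each of $\pm\mu_j$ with probability $\rho_j/2$ and zero otherwise. Let $\bar P_j$ be the resulting mixture of the laws $P_v$.

By the Paley–Zygmund inequality, $\|v\|^2\ge\theta/2$ with probability at least $\frac14\cdot\frac{n\rho_j}{1+n\rho_j}\ge\frac1{12}$. By (9), $\bar P_j(\mathcal E)\ge1/24$. Pinsker's inequality gives

$$\mathrm{KL}(P_0\|\bar P_j)\gtrsim1\quad\text{for every }j. \tag{10}$$

Under $P_0$ put $W_i=\sum_tx_i^t\xi_i^t$. The policy's own factors cancel in the likelihood ratio. So, although the policy is adaptive,

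$$\frac{d\bar P_j}{dP_0}=\prod_{i=1}^n\big(1+\rho_j(Z_i-1)\big),\qquad Z_i=\cosh(\mu_jW_i)\exp(-\mu_j^2J_i/2).$$

The next lemma, proved in Appendix E, says that exploration well below the level $\mu_j^{-2}$ is useful only to second order.

**Lemma D.1.** $\mathbb E_0Z_i=1$ and $\mathbb E_0\min\{(Z_i-1)^2,|Z_i-1|\}\le185\,\mathbb E_0\min\{1,\mu_j^4J_i^2\}$.

For $u\ge-1/2$ we have $u-\log(1+u)\le\min\{u^2,|u|\}$. Apply this to $u=\rho_j(Z_i-1)$, which has mean zero, to get

$$\mathrm{KL}(P_0\|\bar P_j)\le185\,\rho_j\sum_i\mathbb E_0\min\{1,\mu_j^4J_i^2\}.$$

Since $\rho_j=\theta/(n\mu_j^2)$, inequality (10) implies

$$\frac n\theta\lesssim\sum_i\mathbb E_0\min\{\mu_j^{-2},\mu_j^2J_i^2\}. \tag{11}$$

The numbers $\mu_j^2$ double with $j$. Splitting at $\mu_j^2J=1$ into two geometric series shows that $\sum_j\min\{\mu_j^{-2},\mu_j^2J^2\}\le4J$ for every $J\ge0$. Summing (11) over $j$ and using (7),

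$$\frac n\theta\lfloor\log_2(2n)\rfloor\lesssim\sum_i\mathbb E_0J_i\le2\,\mathsf{Regret}_0 .$$

As $\theta=8000R/T$, this completes the proof. ∎

## E Proof of lemmas

### E.1 Proof of Lemma 3.2

Let $h=\lceil8\varsigma^2/\mu^2\rceil$. If $|x|\le\mu$, then $\mathbb P(k>l)\le2\exp(-l\mu^2/(2\varsigma^2))$ for $l\ge h$. Summing gives $\mathbb Ek\le h+4\varsigma^2/\mu^2$.

If $x\ge4\mu$, stopping at $l\ge h$ requires $Y_l=\sum_{u\le l}(x-z_u)\ge lx/2$. With $\lambda=x/(2\varsigma^2)$, the nonnegative supermartingale $\exp(\lambda Y_l-l\lambda^2\varsigma^2/2)$ then reaches $\exp(hx^2/(8\varsigma^2))\ge\exp(x^2/\mu^2)$. Ville's inequality gives the claim. The case $x\le-4\mu$ is symmetric. ∎

### E.2 Proof of Lemma B.1

For $\lambda\ge16$ let $S_\lambda=\{i:e_i^2\ge\lambda\mu_i^2\}$. The events $\{i\in S_\lambda\}$ are independent, and

$$\mathbb P(i\in S_\lambda)\ge\min\{1,e_i^2/(\lambda\tau)\}-1/n. \tag{12}$$

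Every $i\in S_\lambda$ is tested, since $\mu_i\le|e_i|\le1/\delta$. Given the tolerances, its test stops with probability at most $\exp(-\lambda)$ by Lemma 3.2. We do not use independence between tests.

*First bound.* We may assume $\lambda=\varepsilon/\sqrt\tau\ge16$. If some $e_i^2\ge\lambda\tau$, then $S_\lambda$ is never empty. Otherwise (12) gives $\mathbb E|S_\lambda|\ge\lambda-1$, so $\mathbb P(S_\lambda=\emptyset)\le\exp(1-\lambda)$. In either case,

$$\mathbb P(N_\infty=0)\le\exp(1-\lambda)+\exp(-\lambda)\lesssim\lambda^{-2}=\tau/\varepsilon^2 .$$

*Second bound.* We may assume $z=\varepsilon^2/\bar\tau\ge256$. Let $16\le\lambda\le\sqrt z$. Since $e_i^2\le\bar\tau$, (12) gives $\mathbb E|S_\lambda|\ge z/\lambda-1\ge z/(2\lambda)$. By Chernoff's bound,

$$\mathbb P\big(|S_\lambda|\le z/(4\lambda)\big)\le\exp(-z/(16\lambda))\le\exp(-\lambda/16).$$

Given the tolerances, with $S_\lambda$ nonempty, Markov's inequality shows that at least half of its tests stop with probability at most $2\exp(-\lambda)$. Hence $Y=z/(8(1+N_\infty))$ satisfies $\mathbb P(Y\ge\lambda)\le3\exp(-\lambda/16)$ for $\lambda\in[16,\sqrt z]$. Since $Y\le z$,

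$$\mathbb EY\le16+48+3z\exp(-\sqrt z/16)\lesssim1 .$$

This is the second bound. ∎

### E.3 Proof of Lemma D.1

Realize the noise vectors as the unit-time increments of an $n$-dimensional Brownian motion $\omega$. Set $x_i(s)=x_i^t$ for $s\in(t-1,t]$, a bounded predictable process. Define

$$w_s=\mu_j\int_0^sx_i\,d\omega_i,\qquad h_s=\mu_j^2\int_0^sx_i(u)^2\,du,\qquad Z(s)=\cosh(w_s)\exp(-h_s/2).$$

Then $Z$ is the average of two exponential martingales, with $Z(0)=1$ and $Z(T)=Z_i$. In particular $\mathbb E_0Z_i=1$.

Let $\nu$ be the first time at which $|w_s|=1$ or $h_s=1$, capped at $T$. Optional stopping for the martingale $w^4-6hw^2+3h^2$ gives $\mathbb Ew_\nu^4\le6\,\mathbb E[h_\nu w_\nu^2]$. By Cauchy–Schwarz, $\mathbb Ew_\nu^4\le36\,\mathbb Eh_\nu^2$. On $\{\nu<T\}$ we have $w_\nu^4+h_\nu^2\ge1$, so $\mathbb P(\nu<T)\le37\,\mathbb Eh_\nu^2$.

Since $|Z(\nu)-1|\le w_\nu^2+h_\nu$,

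$$\mathbb E\big[(Z_i-1)^2\mathbf 1\{\nu=T\}\big]\le74\,\mathbb Eh_\nu^2 .$$

Since $Z(\nu)\le\cosh1<2$, the martingale property gives

$$\mathbb E\big[|Z_i-1|\mathbf 1\{\nu<T\}\big]\le\mathbb E\big[(Z(\nu)+1)\mathbf 1\{\nu<T\}\big]\le111\,\mathbb Eh_\nu^2 .$$

Adding the two bounds and using $h_\nu\le\min\{1,\mu_j^2J_i\}$ proves the lemma. ∎
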